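# WATER STORAGE WITH TIME DELAYS AND AN UNKNOWN THERMAL COST: SHARP GUARANTEES FOR AMPLE SPILLWAYS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper continues the study of the hydroelectric system with time lags introduced by Farr and Hanson [2, Section 3]. Their theorems take the cost $\psi$ of thermal generation as given. We ask how much is lost if the releases must be fixed without knowing $\psi$. For a single reservoir with fixed head, a model that goes back to Koopmans [6], nothing is lost: one policy is optimal for every increasing convex $\psi$. This can fail as soon as water passes two dams.

In Section 2 we find the exact worst-case loss for any confluent system with fixed conversion factors, ample spillways and possibly time-varying turbine capacities. For the system of [2] with ample spillways, one policy secures two thirds of the attainable saving for every $\psi$. If some lag is positive this constant is best possible, even when a choice among a fixed number of policies is allowed. The example in Section 3 shows that with restricted spillways no positive fraction can be guaranteed.

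There are finitely many dams. Dam $i$ discharges into another dam $i'$ after a lag $\alpha_i\ge0$, or into the sea, in which case $\alpha_i=0$. There are no cycles. The *route* $R_i$ consists of $i$ and all dams below it.

**Problem I**

Minimize
$$C_\psi(P)=\int_0^T\psi(g(t)-P(t))\,dt,\qquad P(t)=\sum_i\eta_iv_i(t),\tag{1}$$
subject to
$$0\le\Omega_i+\int_0^t\Big\{\xi_i(s)+\sum_{j:\,j'=i}(u_j+v_j)(s-\alpha_j)-u_i(s)-v_i(s)\Big\}ds\le\Theta_i,\tag{2}$$
$$u_i(t)\ge0,\qquad 0\le v_i(t)\le\phi_i(t),\tag{3}$$
$$u_i(t)\le\beta_i(t),\qquad P(t)\le g(t),\tag{4}$$
for $0\le t\le T$, with $u_i=v_i=0$ for $t<0$.

Here $u_i$ is the spillage, $v_i$ the turbine flow and $\eta_i>0$ the conversion factor. The initial store and the capacity satisfy $0\le\Omega_i\le\Theta_i$. The inflows $\xi_i$, turbine capacities $\phi_i$ and demand $g$ are nonnegative, bounded and measurable. A *cost curve* $\psi$ is convex and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. With one main dam below all the others, all $\eta_i=1$ and constant $\phi_i$, this is the system of [2].

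A *plan* is a bounded measurable pair $(u,v)$ satisfying (2) and (3). A *schedule* is a plan that also satisfies (4). Its *saving* is $S_\psi(P)=C_\psi(0)-C_\psi(P)$, and $S^*_\psi$ is the supremum of the savings of all schedules. The spillways are *ample* if, for all $i$ and $t$,
$$\beta_i(t)\ge B:=\sum_j(\sup\xi_j+\sup\phi_j).\tag{5}$$

Let $0=\sigma_0<\sigma_1<\dots<\sigma_m$ be the distinct sums of subsets of the factors $\eta_j$, $j\in R_i$. Define
$$H_i=\sum_{r=1}^m\Big(1-\frac{\sigma_{r-1}}{\sigma_r}\Big),\qquad H=\max_iH_i.\tag{6}$$
For a route of $k$ equal factors, $H_i=1+\frac12+\dots+\frac1k$. For two factors $a\le b$, $H_i=2-a^2/(b(a+b))$.

We compare Problem I with the same river holding less water.

**Problem II**

Given constants $c_i\ge1$, minimize (1) subject to (2)–(4), with $\Omega_i,\Theta_i,\xi_i$ divided by $c_i$ and the bounds $\beta_i$ removed. The turbines and the demand are unchanged.

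Exact independence of the cost curve was established for flows leaving one node of a network by Veinott [10], and for polymatroids and their generalizations by Fujishige [3] and Tamir [9]. Schoot Uiterkamp [8] characterizes it in terms of submodular structure. The reuse of water destroys that structure. For general convex programs, Goel and Meyerson [4] give simultaneous guarantees that deteriorate logarithmically with the data. Gupta, Moondra and Singh [5] study finite menus of solutions. The guarantees below depend only on the conversion factors along the routes.

Two ingredients of the proof have precedents. Matuschke, Skutella and Soto [7], for matchings with an unknown cardinality bound, build dual solutions of a family of programs from one dual optimum. Harmonic sums arise from dual estimates in set covering [1].

## 2. RESULTS

**Theorem 1:** Suppose the spillways are ample and $c_i\ge H_i$ for every $i$. Then Problem I has a schedule whose output $P$ satisfies
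$$C_\psi(P)\le C_\psi(Q)$$
for every cost curve $\psi$ and every output $Q$ of a schedule of Problem II.

The proof needs a finite form of the constraints and three lemmas.

Put $A_i=\sum_{j\in R_i}\alpha_j$, and use the time $\tau=t+A_i$ at dam $i$. Since $A_i=\alpha_i+A_{i'}$, the lags disappear from (2). Extend $\xi_i$ and $\phi_i$ by zero for $\tau>A_i+T$.

Let $\Pi$ be a partition of $[0,T+\max A_i]$ into consecutive intervals $I_1,\dots,I_N$, with all $A_i$ and $A_i+T$ among the division points. Let $I_{k_i}$ begin at $A_i$, and let $\xi_{ik},\phi_{ik}$ be the integrals of $\xi_i,\phi_i$ over $I_k$. For $k_i\le k\le N$ consider
$$\begin{gathered}W_{ik}=W_{i,k-1}+\xi_{ik}+\sum_{j:\,j'=i}(u_{jk}+v_{jk})-u_{ik}-v_{ik},\\ 0\le W_{ik}\le\Theta_i,\qquad u_{ik}\ge0,\qquad0\le v_{ik}\le\phi_{ik},\end{gathered}\tag{7}$$
where $W_{i,k_i-1}=\Omega_i$ and $u_{ik}=v_{ik}=0$ for $k<k_i$. Every plan gives a solution of (7): let each dam spill whatever arrives after its own horizon, and integrate over the intervals.

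**Lemma 1:** Let solutions of (7) be given for a sequence of partitions with mesh tending to zero. Along a subsequence, the step functions $v_{ik}/|I_k|$ converge weak* to the turbine flows of a plan with all $u_i\le B$. In particular, the spillage of any plan can be changed so that $u_i\le B$, without changing $v$.

**Proof:** Fix a partition and $v$. Among the solutions of (7) with this $v$, choose one minimizing $\sum_{i,k}(N+1-k)u_{ik}$. We show that $u_{ek}\le B|I_k|$ for all $e$ and $k$.

Call the spillway of dam $j$ *running* if $u_{jk}>0$, and suppose that of $e$ is running. Let $U$ consist of $e$ and the dams from which $e$ is reached along running spillways. Let $D$ consist of the dams below $e$ that are reached from $e$ along running spillways.

Suppose that some $a\in U$ has $W_{ak}<\Theta_a$. Suppose also that either some $b\in D$ has $W_{bk}>0$, or the running spillways from $e$ reach the sea, which we then call $b$. Reduce every spillage between $a$ and $b$ in interval $k$ by the same small amount. If $k<N$, add that amount to the same spillages in interval $k+1$. The only stores that change are $W_{ak}$ and, if $b$ is a dam, $W_{bk}$. Thus (7) is preserved and the chosen sum decreases, a contradiction.

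Two cases remain.

(i) Every dam of $U$ is full at the end of interval $k$. The total store in $U$ has then not decreased during that interval, and no spillage enters $U$ from outside. Summing (7) over $U$ bounds $u_{ek}$ by the natural and turbine inflows to $U$.

(ii) The running spillways from $e$ do not reach the sea, and every dam of $D$ is empty at the end of interval $k$. The total store in $D$ has then not increased, and no spillage leaves $D$. Summing (7) over $D$ bounds $u_{ek}$ by the turbine flow leaving $D$.

In both cases $u_{ek}\le B|I_k|$.

The step functions $u_{ik}/|I_k|$ and $v_{ik}/|I_k|$ are now uniformly bounded, so a subsequence converges weak*. They satisfy (2) at the division points, and hence everywhere up to an error of the order of the mesh. The interval averages of $\phi_i$ converge to $\phi_i$ in $L^1$. The limit is therefore a plan with $u_i\le B$. For the last assertion, use the solutions of (7) obtained from the given plan; the averages of $v$ converge to $v$. Q.E.D.

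For $s\ge0$, let $f_i(s)$ be the largest sum of a subset of the $\eta_j$, $j\in R_i$, that does not exceed $s$. For the sea put $f=0$.

**Lemma 2:** The function $f_i$ is nondecreasing, and for $s,p\ge0$,
$$f_i(s)\ge f_{i'}(s),\qquad f_i(s+\eta_i)\ge f_{i'}(s)+\eta_i,\tag{8}$$
$$\int_0^\infty f_i(p/y)\,dy=H_i\,p.\tag{9}$$

**Proof:** Monotonicity is clear. A subset of $R_{i'}$ is a subset of $R_i$, and remains so when $i$ is added. This gives (8). For (9), integrate
$$f_i(p/y)=\sum_r(\sigma_r-\sigma_{r-1})\,\mathbf 1[y\le p/\sigma_r].$$
Q.E.D.

Let $\mathcal P$ be the set of outputs of plans of Problem I with all $u_i\le B$. It is convex and weak* compact. For a step function $w\ge0$ on $[0,T]$, put
$$M(w)=\max_{P\in\mathcal P}\int_0^TwP\,dt.$$
Let $M^\circ(w)$ be the supremum of the same integral over all plans of Problem II.

**Lemma 3:** If $c_i\ge H_i$ for all $i$, then
$$\int_0^\infty M^\circ(\mathbf 1[w>y])\,dy\le M(w).$$

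**Proof:** Extend $w$ by zero. Choose $\Pi$ so that each $w(\tau-A_i)$ has a constant value $w_{ik}$ on $I_k$. Let $M_\Pi(w)$ be the maximum of $\sum\eta_iw_{ik}v_{ik}$ subject to (7).

This linear program is feasible and bounded. Attach multipliers $p_{ik}$ to its equations, and put $p_{i,N+1}=0$ and $p=0$ at the sea. By duality, $M_\Pi(w)$ is the minimum of
$$\sum_iG_i(p)+\sum_{i,k}\phi_{ik}\big(\eta_iw_{ik}-p_{ik}+p_{i'k}\big)^+\tag{10}$$
subject to $p_{ik}\ge p_{i'k}$, where
$$G_i(p)=\Omega_ip_{ik_i}+\sum_{k\ge k_i}\Big\{\xi_{ik}p_{ik}+\Theta_i(p_{i,k+1}-p_{ik})^+\Big\}.$$
The constraints imply $p\ge0$, so $G_i(p)\ge0$. For Problem II, $G_i$ is replaced by $G_i/c_i$.

Let $p$ be optimal, and for $y>0$ define
$$p^y_{ik}=f_i(p_{ik}/y).$$
By Lemma 2, $p^y$ is dual feasible. Since $f_i$ is nondecreasing, the sign of $p_{i,k+1}-p_{ik}$ is never reversed. Hence (9) gives
$$\int_0^\infty G_i(p^y)\,dy=H_iG_i(p).\tag{11}$$

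Now fix $i,k$, and put $\delta=p_{ik}-p_{i'k}\ge0$ and $\delta^y=p^y_{ik}-p^y_{i'k}\ge0$. If $y\le\delta/\eta_i$, then $p_{ik}/y\ge p_{i'k}/y+\eta_i$, so $\delta^y\ge\eta_i$ by (8). Therefore
$$\big(\eta_i\mathbf 1[w_{ik}>y]-\delta^y\big)^+\le\eta_i\,\mathbf 1[\delta/\eta_i<y<w_{ik}],$$
and
$$\int_0^\infty\big(\eta_i\mathbf 1[w_{ik}>y]-\delta^y\big)^+dy\le(\eta_iw_{ik}-\delta)^+.\tag{12}$$

Every plan of Problem II gives a solution of its finite system. By weak duality,
$$M^\circ(\mathbf 1[w>y])\le\sum_i\frac{G_i(p^y)}{c_i}+\sum_{i,k}\phi_{ik}\big(\eta_i\mathbf 1[w_{ik}>y]-p^y_{ik}+p^y_{i'k}\big)^+.$$
Integrate in $y$. By (11), (12) and $H_i\le c_i$, the result is at most (10), which equals $M_\Pi(w)$.

Finally let the mesh tend to zero. By Lemma 1, along a subsequence $M_\Pi(w)$ tends to $\int wP\,dt$ for some $P\in\mathcal P$. Q.E.D.

**Proof of Theorem 1:**

For $\theta\ge0$ put $\psi_\theta(s)=(s-\theta)^+$, and let $e(\theta)$ be the optimal value of Problem II for this curve. For a finite union of intervals $F$ and any output $Q$ of a schedule of Problem II,
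$$\int_F(g-\theta)\,dt\le C_{\psi_\theta}(Q)+\int_FQ\,dt.$$
Hence
$$\int_F(g-\theta)\,dt-e(\theta)\le M^\circ(\mathbf 1_F).\tag{13}$$

We claim that some $P\in\mathcal P$ satisfies
$$\int_E(g-P-\theta)\,dt\le e(\theta)\tag{14}$$
for every $\theta\ge0$ and every finite union of intervals $E$.

Otherwise, by compactness, finitely many of these conditions are inconsistent on $\mathcal P$. Denote them by $(\theta_r,E_r)$, with $\theta_1\le\dots\le\theta_n$. Separation in $\mathbb R^n$ gives numbers $\mu_r\ge0$ such that
$$\sum_r\mu_r\Big\{\int_{E_r}(g-\theta_r)\,dt-e(\theta_r)\Big\}>M(w),\qquad w=\sum_r\mu_r\mathbf 1_{E_r}.\tag{15}$$

Let $\mu=\sum\mu_r$, and define $\theta(y)=\theta_r$ for $\mu_1+\dots+\mu_{r-1}\le y<\mu_1+\dots+\mu_r$. For fixed $t$, the sum $\sum\mu_r\theta_r\mathbf 1_{E_r}(t)$ is the integral of the nondecreasing function $\theta(y)$ over a subset of $[0,\mu)$ of measure $w(t)$. It is therefore at least $\int_0^{w(t)}\theta(y)\,dy$. So the left side of (15) is at most
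$$\int_0^\mu\Big\{\int_{\{w>y\}}(g-\theta(y))\,dt-e(\theta(y))\Big\}dy\le\int_0^\mu M^\circ(\mathbf 1[w>y])\,dy\le M(w),$$
by (13) and Lemma 3. This contradiction proves the claim.

Approximating $\{g-P>\theta\}$ by finite unions of intervals in (14) gives
$$\int_0^T(g-P-\theta)^+dt\le e(\theta)\qquad\text{for all }\theta\ge0.$$
Wherever $P>g$, multiply all turbine flows by $g/P$ and spill the difference. This changes none of these integrals. By Lemma 1 we may again take $u_i\le B$, and by (5) the result is a schedule.

The theorem thus holds for every $\psi_\theta$. On $[0,\sup g]$, every cost curve is a uniform limit of nonnegative combinations of the $\psi_\theta$. Q.E.D.

**Corollary 1.1:** If the spillways are ample, one schedule satisfies
$$S_\psi(P)\ge S^*_\psi/H$$
for every cost curve $\psi$.

**Proof:** Take all $c_i=H$. If a schedule of Problem I has output $Q$, dividing it by $H$ gives a schedule of Problem II. Since $S_\psi$ is concave and $S_\psi(0)=0$,
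$$S_\psi(P)\ge S_\psi(Q/H)\ge S_\psi(Q)/H.$$
Q.E.D.

For the system of [2], $H_i=1$ at the main dam and $H_i=3/2$ on the tributaries. With ample spillways, knowing $\psi$ is therefore worth at most one third of the tributaries' water and storage, and at most one third of the saving. When no dam lies below another, $H=1$ and exact independence of $\psi$ is recovered.

We next show that none of the constants can be improved. Call a route *regular* if the lags between its successive dams are positive and its conversion factors do not decrease downstream. In the system of [2], the route of any tributary with a positive lag is regular.

**Theorem 2:** Fix the dams, their connections, the lags, the conversion factors, a dam $i$, and $T>A_i$. There are step function data with unrestricted spillways for which:

(a) the conclusion of Theorem 1 fails if $c_i<H_i$, whatever the other $c_j$;

(b) every schedule has $S_\psi(P)\le S^*_\psi/H_i$ for some cost curve with $S^*_\psi>0$.

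If $R_i$ is regular, the turbine capacities may be taken constant.

**Proof of Theorem 2:**

Number the dams of $R_i$ as $1,\dots,k$ going downstream. Let $a_h$ be the total lag from dam 1 to dam $h$. For $r=1,\dots,m$, choose a set $X_r$ of these dams whose factors sum to $\sigma_r$.

Let $\Delta$ be the set of all differences $a_h-a_{h^*}$. Choose $\varepsilon_0>0$ smaller than $T-a_k$ and smaller than the distance between any two distinct elements of $\Delta$. Divide $[0,\varepsilon_0)$ into consecutive intervals $J_0,\dots,J_m$ of length $\ell$. The sets $J_r+d$, for distinct pairs $(r,d)$ with $d\in\Delta$, are disjoint.

All reservoirs start empty. Dam 1 has capacity 1 and inflow $1/\ell$ on $J_0$. There is no other inflow or storage, and there are no turbines off the route. Put
$$K=\sigma_m/\ell,\qquad\Gamma_r=\bigcup_{h\in X_r}(J_r+a_h)\quad(1\le r\le m).$$
Let $g=(m+1-r)K$ on $\Gamma_r$, and $g=0$ elsewhere. In general, let $\phi_h=1/\ell$ on the intervals $J_r+a_h$ with $h\in X_r$, and $\phi_h=0$ elsewhere. For a regular route, let $\phi_h=1/\ell$ at all times.

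Water released by dam 1 at time $t$ passes dam $h$ at time $t+a_h$. We claim that it can generate in at most one $\Gamma_r$, and that it yields at most $\sigma_r$ per unit there.

For the first choice of $\phi_h$ this is immediate. For the second, generation at dam $h$ during $\Gamma_r$ requires $t\in J_r+d$, where $d=a_{h^*}-a_h$ for some $h^*\in X_r$. The time $t$ determines $r$ and $d$, and $t\ge0$ forces $d\ge0$. By regularity the map $h\mapsto h^*$ is injective and $\eta_h\le\eta_{h^*}$. This proves the claim.

Let $S_r$ be the saving for $\psi_\theta$ with $\theta=(m-r)K$. Since $P\le K$,
$$S_r=\int_0^T\min\{P,(g-\theta)^+\}\,dt=\int_{\Gamma_1\cup\dots\cup\Gamma_r}P\,dt.$$
Let $x_q$ be the volume released at times from which $\Gamma_q$ can be served. By the claim,
$$S_r\le\sum_{q\le r}\sigma_qx_q,\qquad\sum_qx_q\le1.\tag{16}$$

Put $\sigma_{m+1}=\infty$ and $\pi_r=(1-\sigma_r/\sigma_{r+1})/H_i$. By (6), the $\pi_r$ are probabilities. From (16),
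$$\sum_r\pi_r\frac{S_r}{\sigma_r}\le\frac1{H_i}\sum_q\sigma_qx_q\sum_{r\ge q}\Big(\frac1{\sigma_r}-\frac1{\sigma_{r+1}}\Big)=\frac1{H_i}\sum_qx_q\le\frac1{H_i}.\tag{17}$$
Every schedule therefore has $S_r\le\sigma_r/H_i$ for some $r$.

On the other hand, all the water can be released during $J_r$, through the turbines of $X_r$ and the spillways of the other dams. This gives $S_r=\sigma_r$ in Problem I and $S_r=\sigma_r/c_i$ in Problem II. Both assertions follow. Q.E.D.

The operator might instead prepare several schedules and select one when $\psi$ becomes known. This does not improve the worst case.

**Theorem 3:** Fix the dams, their connections, the lags, the conversion factors and a dam $i$. For every $n$ and $\varepsilon>0$ there are a horizon and step function data, with unrestricted spillways, having the following property. Given any $n$ schedules, there is a cost curve with $S^*_\psi>0$ for which each of them saves at most $(1/H_i+\varepsilon)S^*_\psi$. If $R_i$ is regular, the turbine capacities may be taken constant.

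**Proof of Theorem 3:**

Let $0<\delta\le\frac12$ and $V_l=\delta^{-l}$. Repeat the preceding example on $L$ consecutive periods of length $T$, multiplying the inflow in period $l$ by $V_l$. Multiply the reservoir capacity, the turbine capacities and $K$ by $V_L$. On the copy of $\Gamma_r$ in period $l$, set
$$g=\theta_{lr}+K,\qquad\theta_{lr}=\big((L-l)m+m-r\big)K.$$

The saving $S_{lr}$ for $\psi_{\theta_{lr}}$ is the energy generated before period $l$, together with that generated on the copies of $\Gamma_1,\dots,\Gamma_r$ in period $l$. Dam 1 releases at most $2\delta V_l$ before period $l$, and at most $(1+2\delta)V_l$ by the end of it. No unit of water yields more than $\sigma_m$.

Put $Z_{lr}=S_{lr}/(\sigma_rV_l)$. Applying the estimate (17) to the water released during period $l$ gives, for every schedule,
$$0\le Z_{lr}\le\frac{2\sigma_m}{\sigma_1},\qquad\sum_r\pi_rZ_{lr}\le\frac{1+2\delta}{H_i}+\frac{2\delta\sigma_m}{\sigma_1}.$$
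Fix $\delta$ so that the last expression is at most $1/H_i+\varepsilon/2$.

Choose $r_1,\dots,r_L$ independently with distribution $\pi$, and put
$$\psi=\sum_l\frac{\psi_{\theta_{lr_l}}}{\sigma_{r_l}V_l}.$$
Releasing the inflow of each period $l$ during its copy of $J_{r_l}$ shows that $S^*_\psi\ge L$. For a fixed schedule, $S_\psi=\sum_lZ_{lr_l}$ is a sum of independent variables. By Chebyshev's inequality,
$$\Pr\{S_\psi>(1/H_i+\varepsilon)L\}\le\frac{16\sigma_m^2}{\sigma_1^2\varepsilon^2L}.$$
Take $L$ so large that this is less than $1/n$. Then, for any $n$ schedules, some choice of the $r_l$ avoids all $n$ events. Q.E.D.

The curves used in Theorems 2 and 3, and in the next section, are piecewise linear. By uniform approximation they may be replaced by smooth, strictly increasing curves of the kind required in [2], with an arbitrarily small change in the ratios.

## 3. Example of a Delayed System with Restricted Spillways

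We show that (5) cannot be dropped from Corollary 1.1. Take the system of [2] with a main dam 0, one tributary dam 1, and a lag $\alpha>0$. Fix an integer $m$ and choose the unit of time, called an hour, so that
$$\alpha=\sum_{j=1}^m(3j+2).$$
Put $T=2\alpha$. At both dams let $\Omega=0$ and $\Theta=\phi=\eta=1$.

Divide each half of $[0,T]$ into stages $j=1,\dots,m$. Stage $j$ consists of an *opening* hour, then $j$ rounds, then a *closing* hour. Each round consists of a *filling* hour, a *peak* hour and a *draining* hour, in that order. The functions $\xi_i,\beta_i,g$ vanish except as follows.

| Half | Hours | Data |
|---|---|---|
| first | filling | $\xi_1=1$ |
| first | peak, in stage $j$ | $g=m+2-j$ |
| first | draining | $\beta_1=1$ |
| second | opening | $\xi_0=\xi_1=g=1$ |
| second | draining and closing | $\beta_0=1$ |

Dam 0 has no water in the first half. A release from dam 1 in the first half reaches dam 0 in the corresponding hour of the second half. Later releases arrive after $T$.

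Consider any schedule. Let $x_j$ be the volume passing turbine 0 in the $j$th opening hour of the second half. In that hour dam 1 receives one unit, and by (4) it releases at most $1-x_j$. It has no outlet at other times in the second half. Its capacity therefore gives
$$\sum_jx_j\le1.\tag{18}$$
At the end of the same hour, dam 0 holds at least $1-x_j$.

In the first half, dam 1 has no outlet during a filling hour. It must be empty before that hour and full after it. So it releases exactly one unit in every round that is followed by another round.

In the second half, dam 0 can release at most one unit per round. It consequently holds at least $1-x_j$ at the start of every round of stage $j$, and it has no outlet in filling or peak hours. Hence turbine 1 passes at most $x_j$ in each peak hour of stage $j$ of the first half.

Let $S_j$ be the saving for $\psi_\theta$ with $\theta=m+1-j$. It equals the energy generated in the peak hours of stages $1,\dots,j$ of the first half. Thus
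$$S_j\le\sum_{q\le j}q\,x_q.\tag{19}$$

The value $S_j=j$ is attained by the following schedule.

- In the first half, dam 1 passes each unit through its turbine in the peak hours of stage $j$. In the other stages it spills each unit in the draining hour.
- In the $j$th opening hour of the second half, dam 1 keeps its inflow and dam 0 passes its own through the turbine.
- In every other opening hour of the second half, dam 1 passes its inflow through the turbine. Dam 0 keeps its own inflow and spills it in the closing hour.
- Dam 0 spills one unit in every draining hour of the second half.

Relations (18) and (19) are (16) with $\sigma_r=r$. By (17), every schedule satisfies
$$S_\psi(P)\le\frac{S^*_\psi}{1+\frac12+\dots+\frac1m}$$
for some cost curve with $S^*_\psi>0$. Since $m$ is arbitrary, no positive fraction of the saving can be guaranteed with restricted spillways, even for one tributary.

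## REFERENCES

[1] V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* 4 (1979), 233–235.

[2] W. H. Farr and M. A. Hanson, Continuous time programming with nonlinear time delayed constraints, Florida State University Statistics Report M248, 1972.

[3] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* 5 (1980), 186–196.

[4] A. Goel and A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, *Algorithmica* 44 (2006), 301–323.

[5] S. Gupta, J. Moondra and M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

[6] T. C. Koopmans, Water storage policy in a simplified hydroelectric system, Cowles Foundation Discussion Paper 26, 1957.

[7] J. Matuschke, M. Skutella and J. A. Soto, Robust randomized matchings, arXiv:1705.06631.

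[8] M. H. H. Schoot Uiterkamp, A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra, arXiv:2201.06596.

[9] A. Tamir, Least majorized elements and generalized polymatroids, *Math. Oper. Res.* 20 (1995), 583–589.

[10] A. F. Veinott, Jr., Least $d$-majorized network flows with inventory and statistical applications, *Management Sci.* 17 (1971), 547–567.

**Abstract.** Confluent hydroelectric systems with arbitrary lags, known inflows and demand, fixed conversion factors and ample spillways are considered. One schedule is shown to secure the fraction $1/H$ of the attainable saving for every convex nondecreasing thermal cost curve, where $H$ is given by subset sums of the conversion factors along the routes. For equal factors $H$ is the harmonic number of the longest route's length, so the fraction is $2/3$ for the Farr–Hanson system. The constant is best possible, even for menus of any fixed size, when turbine capacities may vary in time. It remains so with constant capacities when the lags are positive and the factors do not decrease downstream. With restricted spillways no positive fraction can be guaranteed.
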